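\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,tabularx}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\RKL}{\mathcal R_{\mathrm{KL}}}
\newcommand{\cpl}{\varepsilon_{\mathrm{cpl}}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Conditional Error Bound\\ for Latent Flow Models of Cell Fate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LIFT model of Yang, Ying, Wang, Zhou and Zhang generates the future state of a cell from its present state and a latent code. Their main theorem bounds its conditional Wasserstein error by a coupling discrepancy, a decoder loss and a Kullback--Leibler penalty. We prove this theorem in about a page, with the same hypotheses and constants, including the estimates for both the flow matching and the Mean Flow decoder. The argument also shows that the bound in terms of training losses controls the distance between \emph{independent} true and generated outcomes. It is therefore never smaller than the error of the best deterministic predictor.
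\end{abstract}

\paragraph{Relevance to Life Sciences.}
The guarantees for fate probabilities computed by LIFT from lineage-traced data rest on the theorem proved here. A short proof makes it easier to see what small training losses certify. In particular, the guarantee cannot tend to zero when cells in the same observed state have different outcomes.

\paragraph{Mathematical Content.}
Minkowski's inequality along a chain of four random variables splits the error. A Gaussian likelihood ratio controls the latent term. One differential inequality, run forward in time for flow matching and backward for Mean Flow, controls both decoders. No result from optimal transport or from the original paper is invoked.

\section{Introduction}

Cells that look alike at one time can have descendants of different types. Heritable barcodes make this variability observable \cite{Biddy,Weinreb}, and the natural object to predict is then the conditional law of the terminal state given the initial one. LIFT \cite{LIFT} learns this law with an encoder, a conditional prior, and a decoder trained by flow matching (FM) \cite{Lipman} or Mean Flow (MF) \cite{Geng}. Its central guarantee, \cite[Theorem~4.3]{LIFT}, bounds the error of the learned law in terms of the training losses. The only complete proof we know is the original one, which passes through two reconstruction theorems and two further lemmas.

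The ingredients have a longer history. Building on Wasserstein autoencoders \cite{Tolstikhin}, Patrini et al.\ \cite[Theorem~2.1]{Patrini} bound the unconditional error of a Lipschitz generator by a reconstruction term and a latent Wasserstein term. Conditional Wasserstein distances are studied in \cite{Chemseddine}. Talagrand's inequality \cite{Talagrand} bounds the transport cost to a Gaussian by relative entropy.

On the dynamical side, Gr\"onwall estimates for flow matching appear in \cite{Albergo,Benton}. Boffi, Albergo and Vanden-Eijnden \cite{Boffi} control flow maps by their residuals along paths, and Rapakoulias et al.\ \cite{Rapakoulias} do so for Mean Flow at a fixed destination time. A residual averaged over destinations can miss the error at a prescribed one \cite{Wang}. LIFT closes this gap by a Lipschitz hypothesis in time.

We give a direct proof of the whole theorem, with no auxiliary lemmas. Its tools are classical, and we keep three ideas of \cite{LIFT}: driving the encoder and the prior by the same noise, integrating the residual along the reference path, and bounding the MF error from below by a linear function of time. Our chain of variables is the usual gluing construction \cite[Chapter~1]{Villani}, and our Gaussian computation is Talagrand's change of variables in the affine case. The gain is in how these are combined. The two decoders are handled by a single estimate, and the intermediate generated kernel, the closed Gaussian formulas and the four-case endpoint analysis all drop out. Following the chain also reveals a lower limit on the bound that is not noted in \cite{LIFT}.

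Section~\ref{sec:setting} fixes the model, Section~\ref{sec:error} states the results, and Section~\ref{sec:discussion} compares the two arguments. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Problem Formulation and Latent Flow Decoders}\label{sec:setting}

We follow the notation of \cite{LIFT}, except that $|\cdot|$ is the Euclidean norm and $\|U\|=(\E|U|^2)^{1/2}$. All maps and kernels are measurable. The set of couplings of $P$ and $Q$ is $\Pi(P,Q)$, and $W_2(P,Q)$ is the infimum of $\|U-U'\|$ over pairs with $U\sim P$ and $U'\sim Q$.

\subsection{Couplings and conditional errors}

Let $\mu_0,\mu_1$ be probability measures on $\R^d$ with finite second moments. The true coupling and the training coupling are two elements of $\Pi(\mu_0,\mu_1)$,
\[
\pi_\star(\dd x,\dd y)=\mu_0(\dd x)K_\star(x,\dd y),\qquad
\pi(\dd x,\dd y)=\mu_0(\dd x)K_\pi(x,\dd y).
\]
A model consists of an encoder $q_\phi(\cdot\mid x,y)$ and a prior $p_\eta(\cdot\mid x)$ on $\R^{d_z}$, together with a decoder $F_\theta(x,z)\in\R^d$. The training law $Q_\phi$ of $(X,Y,Z)$ is obtained by drawing $(X,Y)\sim\pi$ and then $Z\sim q_\phi(\cdot\mid X,Y)$. The aggregated posterior and the generated law are
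\[
\overline q_\phi(\cdot\mid x)=\int q_\phi(\cdot\mid x,y)K_\pi(x,\dd y),\qquad
\widehat K_1(x,\cdot)=F_\theta(x,\cdot)_\#p_\eta(\cdot\mid x).
\]
The error $\mathcal E_\star$ and the quantities that control it are
\begin{align*}
\mathcal E_\star^2&=\int W_2^2\bigl(K_\star(x,\cdot),\widehat K_1(x,\cdot)\bigr)\mu_0(\dd x),
&D_\pi&=\E_{Q_\phi}|Y-F_\theta(X,Z)|^2,\\
\cpl^2&=\int W_2^2\bigl(K_\star(x,\cdot),K_\pi(x,\cdot)\bigr)\mu_0(\dd x),
&\RKL&=\E_\pi\KL\bigl(q_\phi(\cdot\mid X,Y)\,\|\,p_\eta(\cdot\mid X)\bigr),\\
\Delta_Z^2&=\int W_2^2\bigl(\overline q_\phi(\cdot\mid x),p_\eta(\cdot\mid x)\bigr)\mu_0(\dd x).
\end{align*}
As in \cite{LIFT}, the second moments and error terms that occur in a statement are taken to be finite. The Gaussian hypothesis is the following.

\medskip\noindent\textbf{(G)} The encoder and the prior are Gaussian with independent coordinates. Their means are $m_\phi(x,y)$ and $m_\eta(x)$, and their vectors of standard deviations $s_\phi(x,y)$ and $s_\eta(x)$ are positive. For $\mu_0$-almost every $x$, all entries of $s_\eta(x)$ are at most $S$.

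\subsection{Flow matching and Mean Flow decoders}

For $(X,Y,Z)\sim Q_\phi$, put $V=Y-X$ and $X_t=X+tV$.

\paragraph{Flow matching.}
Here $F_\theta(X,Z)=\widehat X_1$, where $\frac{\dd}{\dd t}\widehat X_t=v_\theta(\widehat X_t,Z,t)$ and $\widehat X_0=X$. The loss and its modulus are
\[
\mathcal L_{\mathrm{FM}}=\E\int_0^1|v_\theta(X_t,Z,t)-V|^2\,\dd t,\qquad
\Psi_{\mathrm{FM}}(b)=b\int_0^1e^{2L_xs}\,\dd s.
\]
The last integral is the constant $C_{L_x}$ of \cite{LIFT}. It equals $(e^{2L_x}-1)/(2L_x)$, or $1$ if $L_x=0$.

\medskip\noindent\textbf{(FM)} The field $v_\theta$ is $L_x$-Lipschitz in its first argument, uniformly in the others, and $v_\theta(0,Z,\cdot)$ is almost surely integrable on $[0,1]$. Thus $\widehat X$ exists, is unique and is absolutely continuous.

\paragraph{Mean Flow.}
Here $F_\theta(x,z)=x+u_\theta(x,z;0,1)$. Write $U_{r,t}=u_\theta(X_r,Z;r,t)$, and let $\dot U_{r,t}=\partial_ru_\theta+D_xu_\theta V$, evaluated at $(X_r,Z;r,t)$. The residual, the loss and its modulus are
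\begin{gather*}
\mathscr R_{r,t}=U_{r,t}-V-(t-r)\dot U_{r,t},\qquad
\mathcal L_{\mathrm{MF}}=\E\int_0^1\frac1t\int_0^t|\mathscr R_{r,t}|^2\,\dd r\,\dd t,\\
\Psi_{\mathrm{MF}}(b)=\max\{3b,(3L_Tb)^{2/3}\}.
\end{gather*}

\noindent\textbf{(MF)} Almost surely, for each $t\in(0,1]$, the path $r\mapsto U_{r,t}$ is absolutely continuous on $[0,t]$ with almost everywhere derivative $\dot U_{r,t}$. The map $t\mapsto U_{0,t}$ is $L_T$-Lipschitz from $[0,1]$ to $L^2(Q_\phi;\R^d)$.

\section{Error Analysis of Conditional Generation}\label{sec:error}

\subsection{Total conditional reconstruction error}

The following statement contains Theorem~4.3 of \cite{LIFT} together with Theorems~4.1 and~4.2, on which it depends.

\begin{theorem}[Total conditional reconstruction error]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $F_\theta(x,\cdot)$ is $L_Z$-Lipschitz for $\mu_0$-almost every $x$, then
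$\mathcal E_\star\le\cpl+\sqrt{D_\pi}+L_Z\Delta_Z$.
\item[(b)] Under \textup{(G)}, $\Delta_Z^2\le2S^2\RKL$.
\item[(c)] Under \textup{(FM)} or \textup{(MF)}, the corresponding decoder satisfies $D_\pi\le\Psi_{\mathrm{dec}}(\mathcal L_{\mathrm{dec}})$.
\end{enumerate}
When the hypotheses of all three parts hold,
\begin{equation}\label{eq:main}
\mathcal E_\star\le\mathcal B_{\mathrm{dec}}:=
\cpl+\sqrt{\Psi_{\mathrm{dec}}(\mathcal L_{\mathrm{dec}})}+\sqrt2\,L_ZS\sqrt{\RKL}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It connects a true outcome to a generated one through a training outcome and its reconstruction:
\[
Y_\star\ \longrightarrow\ Y\ \longrightarrow\ F_\theta(x,Z)\ \longrightarrow\ F_\theta(x,Z'),
\]
where $Z$ comes from the encoder and $Z'$ from the prior. Each link contributes one term of \eqref{eq:main}.

\subsection{Limitations of the training bound}

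With the choice of $Z'$ that proves (b), the two ends of this chain are independent given $x$. Hence \eqref{eq:main} holds for a larger quantity than $\mathcal E_\star$. Let $m_\star(x),\Sigma_\star(x)$ be the mean and covariance of $K_\star(x,\cdot)$, and let $\widehat m(x),\widehat\Sigma(x)$ be those of $\widehat K_1(x,\cdot)$.

\begin{proposition}[Conditional variance floor]\label{prop:floor}
Under the hypotheses of \eqref{eq:main},
\begin{equation}\label{eq:floor}
\begin{aligned}
\mathcal B_{\mathrm{dec}}^2
&\ge\iiint|y-\widehat y|^2\,K_\star(x,\dd y)\,\widehat K_1(x,\dd\widehat y)\,\mu_0(\dd x)\\
&=\int\bigl(\tr\Sigma_\star+\tr\widehat\Sigma+|m_\star-\widehat m|^2\bigr)\,\dd\mu_0 .
\end{aligned}
\end{equation}
\end{proposition}

The deterministic predictor $m_\star$ has squared error $\int\tr\Sigma_\star\,\dd\mu_0$, which is optimal among deterministic maps \cite[Proposition~2.1]{LIFT}. So \eqref{eq:main} cannot certify that a latent model improves on that predictor. This limits the bound and not the model, whose actual error may be zero.

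For example, take $d=d_z=1$, $\mu_0=\delta_0$, and $K_\star=K_\pi=p_\eta=\mathcal N(0,1)$. Use the FM decoder with $v_\theta(\cdot,z,t)=z$ and the encoder $\mathcal N(cy,1-c^2)$, where $0\le c<1$. Then $L_x=0$, $L_Z=S=1$, and
\[
\mathcal E_\star=\cpl=\Delta_Z=0,\qquad
D_\pi=\mathcal L_{\mathrm{FM}}=2(1-c),\qquad
\RKL=-\tfrac12\log(1-c^2).
\]
At $c=0$ there is equality in \eqref{eq:floor}. As $c\to1$, the bound in (a) tends to zero while $\mathcal B_{\mathrm{FM}}$ diverges. The floor therefore enters when $\Delta_Z$ is replaced by $\RKL$. This agrees with the known fact that the averaged KL penalty includes the mutual information between the data and the code \cite{Hoffman}.

\section{Discussion and Conclusion}\label{sec:discussion}

Table~\ref{tab:compare} sets the two proofs side by side. One could also obtain (a) and (b) by quoting the results of \cite{Patrini} and \cite{Talagrand}, but that would only move the work elsewhere. Our proof uses conditional sampling, the inequalities of Minkowski and Cauchy--Schwarz, and one-variable calculus.

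\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\begin{tabularx}{\linewidth}{lXX}
\toprule
Task & Proof in \cite{LIFT} & Present proof\\
\midrule
Splitting the error & An intermediate kernel, two kernel estimates, and the triangle inequality for $W_2$ & Minkowski's inequality along one chain, \eqref{eq:chain}\\[2pt]
Latent term & A lemma comparing two closed formulas, then a second coupling for the mixture & One likelihood ratio, \eqref{eq:ratio}\\[2pt]
Decoders & A Gr\"onwall argument for FM and a separate lemma for MF & One estimate used twice, \eqref{eq:path}\\[2pt]
MF at $t=1$ & Four cases, two integrals and a factorization & One integral, \eqref{eq:ramp}\\
\bottomrule
\end{tabularx}
\end{table}

Since the constants are unchanged, the fate-probability estimates that \cite{LIFT} derives from \eqref{eq:main} follow as before. Proposition~\ref{prop:floor} shows that a guarantee which vanishes for a correct stochastic model has to start from part (a), with a direct estimate of $\Delta_Z$.

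\appendix
\section{Proofs of the Error Estimates}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: One chain proves (a).}
Fix $x$ and omit it from the notation. Draw $Y\sim K_\pi$ and $Z\sim q_\phi(\cdot\mid Y)$, so that $Z\sim\overline q_\phi$. Take any $\lambda\in\Pi(K_\pi,K_\star)$ and $\kappa\in\Pi(\overline q_\phi,p_\eta)$. Draw $Y_\star$ given $Y$ according to $\lambda$, and $Z'$ given $Z$ according to $\kappa$. Then $Y_\star\sim K_\star$ and $F_\theta(Z')\sim\widehat K_1$, so
\begin{equation}\label{eq:chain}
W_2(K_\star,\widehat K_1)\le\|Y_\star-F_\theta(Z')\|
\le\|Y_\star-Y\|+\|Y-F_\theta(Z)\|+L_Z\|Z-Z'\|.
\end{equation}
On the right, the first term depends only on $\lambda$, the last only on $\kappa$, and the middle one on neither. Take the infimum over $\lambda$ and $\kappa$, and then the $L^2(\mu_0)$ norm in $x$. This gives (a).

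\paragraph{Step 2: One likelihood ratio proves (b).}
Fix $(x,y)$ and let $\epsilon\sim\mathcal N(0,I_{d_z})$. With coordinatewise products and quotients, set
\begin{equation}\label{eq:noise}
Z=m_\phi+s_\phi\epsilon,\qquad Z'=m_\eta+s_\eta\epsilon,\qquad
\delta=(Z-Z')/s_\eta,\qquad \alpha=s_\phi/s_\eta.
\end{equation}
Since $Z=m_\eta+s_\eta(\epsilon+\delta)$, the two Gaussian densities satisfy
\begin{equation}\label{eq:ratio}
2\log\frac{q_\phi(Z)}{p_\eta(Z)}
=|\epsilon+\delta|^2-|\epsilon|^2-2\sum_j\log\alpha_j
=|\delta|^2+2\sum_j(\epsilon_j\delta_j-\log\alpha_j).
\end{equation}
Now $\E[\epsilon_j\delta_j]=\alpha_j-1\ge\log\alpha_j$, so $2\KL(q_\phi\|p_\eta)\ge\E|\delta|^2\ge S^{-2}\E|Z-Z'|^2$. Average this over $(X,Y)\sim\pi$, independent of $\epsilon$. Given $X$, the pair $(Z,Z')$ couples $\overline q_\phi$ and $p_\eta$, and hence
\begin{equation}\label{eq:latent}
\Delta_Z^2\le\E|Z-Z'|^2\le2S^2\RKL .
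\end{equation}

\paragraph{Step 3: One path estimate proves (c).}
Let $w:[0,t]\to\R^d$ be absolutely continuous, with $w(0)=0$ and $|w'|\le L|w|+\rho$ almost everywhere. Then $e^{L(t-s)}|w(s)|$ has derivative at most $e^{L(t-s)}\rho(s)$. Integrating and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:path}
|w(t)|^2\le\int_0^te^{2Ls}\,\dd s\int_0^t\rho(s)^2\,\dd s .
\end{equation}

For FM, take $w(s)=\widehat X_s-X_s$, $t=1$, $L=L_x$ and $\rho(s)=|v_\theta(X_s,Z,s)-V|$. The expectation of \eqref{eq:path} is $D_\pi\le\Psi_{\mathrm{FM}}(\mathcal L_{\mathrm{FM}})$.

For MF, take $w(s)=s(U_{t-s,t}-V)$. Then $w'(s)=\mathscr R_{t-s,t}$, so \eqref{eq:path} holds with $L=0$ and $\rho=|w'|$. Divide it by $t^2$, take expectations and integrate over $t$ to obtain
\[
\int_0^1f(t)^2\,\dd t\le\mathcal L_{\mathrm{MF}},\qquad f(t):=\|U_{0,t}-V\|.
\]
The function $f$ is $L_T$-Lipschitz, and $a:=f(1)=\sqrt{D_\pi}$, which we may assume positive. Put $M=\max\{a,L_T\}$. Then $a/M\le1$, and $f(1-s)\ge a-Ms\ge0$ for $0\le s\le a/M$. Therefore
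\begin{equation}\label{eq:ramp}
\mathcal L_{\mathrm{MF}}\ge\int_0^{a/M}(a-Ms)^2\,\dd s=\frac{a^3}{3\max\{a,L_T\}},
\end{equation}
which says exactly that $a^2\le\max\{3\mathcal L_{\mathrm{MF}},(3L_T\mathcal L_{\mathrm{MF}})^{2/3}\}$.

Inserting (b) and (c) into (a) gives \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:floor}}

Fix $x$ and $\lambda\in\Pi(K_\pi,K_\star)$. Draw $(Y,Y_\star)\sim\lambda$ independently of $\epsilon$, and define $Z,Z'$ by \eqref{eq:noise} with $y=Y$. The second inequality in \eqref{eq:chain} still applies. Now $Z'$ is a function of $\epsilon$ alone, so $Y_\star$ and $F_\theta(Z')$ are independent, with laws $K_\star$ and $\widehat K_1$. Only the term $\|Y_\star-Y\|$ depends on $\lambda$. Take the infimum over $\lambda$ and then the $L^2(\mu_0)$ norm, and apply the second inequality of \eqref{eq:latent} and part (c). This proves the inequality in \eqref{eq:floor}. The equality follows by expanding the square around the two conditional means. \qed

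\end{document}
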